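# Nearly Tight Bounds for Relative-Error Estimation of the Von Neumann Entropy from Entries and Linear Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kontopoulou, Dexter, Szpankowski, Grama and Drineas gave randomized algorithms that approximate the von Neumann entropy of a well-conditioned or low-rank density matrix, and asked for matching lower bounds. We determine the worst-case cost of relative error $\epsilon$ for real $n\times n$ density matrices of rank at most $k$, up to factors polynomial in $\epsilon^{-1}\ln k$. Let $\gamma=(1-\epsilon)/(1+\epsilon)$. An algorithm that reads entries adaptively needs $n+k^{2\gamma}$ of them, and this many arithmetic operations suffice. A non-adaptive linear sketch needs $k^{2\gamma}$ measurements, and this many suffice. The lower bounds are unconditional. We also locate a threshold for the condition number: up to $n^{1-\gamma}$ no query is needed, while a polylogarithmic factor above it the lower bound for $k=n$ already applies, apart from the additive term $n$. The main step shows that a low-rank matrix can imitate Gaussian noise far stronger than a density matrix could contain.

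## 1 Introduction

The von Neumann entropy measures how far a quantum state is from being pure. If the state is described by a density matrix $\mathbf R$ with eigenvalues $p_1\ge\dots\ge p_n$, its entropy is
$$\mathcal H(\mathbf R)=-\sum_i p_i\ln p_i .$$
Kontopoulou et al. [1] proposed three ways to approximate it without an eigendecomposition. Two use polynomial approximations and run in time $\mathrm{nnz}(\mathbf R)$ times a factor that depends on the accuracy and on the extreme eigenvalues. The third uses a random projection, assumes rank at most $k$, and runs in time $O(\mathrm{nnz}(\mathbf R)+nk^4/\epsilon^4)$. Their main open problem is to weaken these assumptions or to prove matching lower bounds.

All three methods read the whole matrix. We ask how much of it must be seen.

### 1.1 Background

A density matrix is a real symmetric positive semidefinite matrix of trace one. Let $\eta(x)=-x\ln x$, with $\eta(0)=0$. For every positive semidefinite $\mathbf A$, of any trace, we write $\mathcal H(\mathbf A)=\operatorname{tr}\eta(\mathbf A)$. This function is concave, and the entropy of a mixture of two density matrices exceeds the weighted average of their entropies by at most $\ln2$.

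An *$\epsilon$-estimator* for a class of density matrices returns, on each member and with probability at least $2/3$, a number $\widehat{\mathcal H}$ with $|\widehat{\mathcal H}-\mathcal H(\mathbf R)|\le\epsilon\mathcal H(\mathbf R)$. Throughout, $0<\epsilon<1$ and
$$\gamma=\frac{1-\epsilon}{1+\epsilon}.$$
We consider two kinds of access.

- An *entry algorithm* reads entries of $\mathbf R$, choosing each one after seeing the earlier answers.
- A *linear sketch* draws matrices $\mathbf M_1,\dots,\mathbf M_m$ from a joint distribution that does not depend on $\mathbf R$, and sees only the numbers $\operatorname{tr}(\mathbf M_t\mathbf R)$.

Answers are exact, and query counts are worst-case. Running times count operations on real numbers, with a symmetric eigenproblem of order $t$ charged $O(t^3)$. Implied constants are absolute.

### 1.2 Moment inequalities

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and use two published inequalities.

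**Lemma 1.** *Let $q\ge2$.*

*(a) (Hypercontractivity [15].) A polynomial $f$ of degree at most $d$ in independent uniform signs, or in independent standard Gaussians, satisfies $\|f\|_q\le q^{d/2}\|f\|_2$.*

*(b) (Hitczenko [11].) Martingale differences $d_t$ for a filtration $(\mathcal F_t)$ satisfy*
$$\Big\|\sum_t d_t\Big\|_q\le O(q)\left(\Big\|\Big(\sum_t\mathbb E[d_t^2\mid\mathcal F_{t-1}]\Big)^{1/2}\Big\|_q+\Big(\sum_t\mathbb E|d_t|^q\Big)^{1/q}\right).$$

### 1.3 Our contributions

Section 2 constructs two distributions of $n\times n$ density matrices that $m$ queries of either kind cannot distinguish. One has entropy at most $\frac12\ln m+O(\ln\ln n)$, and the other has entropy at least $\ln n-2$. Consequently, for large $k$, an $\epsilon$-estimator for rank at most $k$ needs $\lfloor k^{2\gamma}/\ln^{25}k\rfloor$ queries. The same instances give the threshold for the condition number.

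The proof matches moments in the presence of Gaussian noise. The difficulty is that the required noise is too large. In the normalization $n\mathbf R$ its entries have size about $m^{-1/4}$, so it destroys positive semidefiniteness when $m$ is polynomially smaller than $n^2$. We remove it in $O(\ln n)$ stages. Each stage halves the noise and compensates with rank-one terms, and the remaining noise hides the exchange. The final matrices contain almost no noise.

Sections 3 and 4 give algorithms that match the lower bounds up to factors polynomial in $\epsilon^{-1}\ln k$. They need no lower bound on the nonzero eigenvalues or on the entropy, and $k=n$ is allowed. For example, for arbitrary density matrices and fixed $\epsilon$, the optimal worst-case running time is $n^{\max\{1,2\gamma\}}$ up to logarithmic factors. It is nearly linear in $n$ exactly when $\epsilon\ge1/3$.

### 1.4 Prior work

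Musco et al. [14] gave algorithms for the entropy, and hardness results for small $\epsilon$ that are conditional on the hardness of triangle detection. Dereziński and Sidford [6] obtained nearly linear time for the nuclear norm of a dense matrix. Balcan et al. [3] proved an $\Omega(n)$ non-adaptive bound for testing a related matrix entropy. The closest lower bound is due to Yang [21]: sketching the nuclear norm requires nearly quadratic dimension. That proof also compares two random matrix models smoothed by Gaussian noise. We know of no earlier bound with the exponent $2\gamma$ in either of our models.

For the Shannon entropy from samples, the corresponding exponent is $\gamma$, provided the entropy is not too small [4, 18]. Quantum access models, which differ from ours, are studied in [8] for additive error and in [9] for multiplicative error.

Several of our ingredients are known. Moment matching is standard for entropy lower bounds [20]. Approximating an acceptance probability by a polynomial in one parameter at a time also appears in [12]. Lemma 5 is in the spirit of Fourier growth bounds for decision trees [17]. Our algorithms use the entropy of an empirical covariance matrix [2, 16], principal submatrix sampling [5], separate treatment of a dominant probability [10], adaptive row sampling [7], and coordinate descent [13].

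## 2 A lower bound via moment matching

### 2.1 Construction and Main Theorems

Let $\mathcal E$ be the space of symmetric $n\times n$ matrices with zero diagonal, with inner product $\sum_{i<j}A_{ij}B_{ij}$ and dimension $D=\binom n2$. Our instances have the form $\mathbf R=(\mathbf I+\mathbf X)/n$ with $\mathbf X\in\mathcal E$.

A *coordinate algorithm* fixes an orthonormal basis of $\mathcal E$ and then adaptively reads coordinates of $\mathbf X$ in that basis. On our instances this covers entry algorithms. It also covers linear sketches: fix the randomness and choose a basis whose first $m$ elements span a space containing the symmetrized off-diagonal parts of the $\mathbf M_t$.

Let $\mathbf G$ be a standard Gaussian element of $\mathcal E$. Let $\mathbf Z=\xi\xi^T-\mathbf I$ with $\xi$ uniform in $\{\pm1\}^n$. We call $x\mathbf Z$ a *spike of size $x$*. For a finitely supported nonnegative measure $\omega$ on $[0,\infty)$, define
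$$\mathbf X(\omega)=\sqrt{\omega(\{0\})}\,\mathbf G+\sum_{x>0}x\sum_{i=1}^{N_x}\mathbf Z_{x,i},\qquad N_x\sim\mathrm{Poisson}\big(\omega(\{x\})/x^2\big),$$
where the $\mathbf Z_{x,i}$ are copies of $\mathbf Z$ and everything is independent. This follows Kolmogorov's parametrization of infinitely divisible laws: adding measures corresponds to adding independent matrices. Let $\delta_y$ denote a unit mass at $y$.

**Lemma 2.** *Let $J\ge2$ be an integer, $\rho>0$, and $0\le y<\rho/J^2$. There is a finitely supported signed measure $\lambda$ on $[\rho/J^2,\rho]$, of total variation at most $9$, such that $\int P\,d\lambda=P(y)$ for all polynomials $P$ of degree at most $J$.*

*Proof.* Let $\mathcal T$ be the Chebyshev polynomial of degree $J$ for this interval. Give each of its $J+1$ extremal points the value at $y$ of the corresponding Lagrange basis polynomial. These values alternate in sign, as do the values of $\mathcal T$ at the points. Their absolute sum is therefore $|\mathcal T(y)|\le|\mathcal T(0)|\le\big(\frac{J+1}{J-1}\big)^J\le9$. ∎

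Let $n$ be large, let $1\le m\le D$, and let $C_0$ be a large absolute constant. Set
$$L=\ln n,\quad J=\lceil20L\rceil,\quad T=\lceil2\log_2n\rceil,\quad \Lambda=C_0L^2m^{1/4},$$
$$r=\Lambda^2J^4L^4=\Theta(\sqrt m\,L^{12}),\quad y=\frac{1-4/L}{r},\quad \sigma_i=2^{-i}y\sqrt r,\quad \rho_i=\frac{\sigma_i}{\Lambda}\quad(0\le i\le T).$$
Note that $y=\rho_0/(J^2L^2)$. Put $y_0=y$ and $y_i=0$ for $i\ge1$. Let $\lambda_i=\lambda_i^+-\lambda_i^-$ be the measure of Lemma 2 for $(\rho_i,y_i)$, split into its positive and negative parts. Define
$$\nu_j=\sigma_j^2\delta_0+\sum_{1\le i\le j}3\sigma_i^2\lambda_i^++\sum_{j<i\le T}3\sigma_i^2\lambda_i^-\qquad(0\le j\le T),$$
$$\omega_0=\nu_T+\sigma_0^2(\delta_y+\lambda_0^-),\qquad \omega_1=\nu_T+\sigma_0^2\lambda_0^+ .\tag{1}$$
The hard instances are $(\mathbf I+\mathbf X(\omega_0))/n$ and $(\mathbf I+\mathbf X(\omega_1))/n$, each conditioned on an event of probability $1-o(1)$.

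**Theorem 3.** *For all sufficiently large $n$ and all $1\le m\le\binom n2$, there are distributions $\mathcal D_0,\mathcal D_1$ on $n\times n$ density matrices, with diagonal entries $1/n$ and with $p_1/p_n\le n/\sqrt m+\ln^6n$, such that:*

1. *Under $\mathcal D_0$, $\mathcal H(\mathbf R)\le\frac12\ln m+12\ln\ln n+O(1)$.*
2. *Under $\mathcal D_1$, $\mathcal H(\mathbf R)\ge\ln n-2$.*
3. *The acceptance probabilities of any $m$-query coordinate algorithm under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $1/10$.*

**Theorem 4.** *There is an absolute constant $k_0$ such that the following hold for $k_0\le k\le n$ and $0<\epsilon<1$, for entry algorithms and for linear sketches.*

*(a) Every $\epsilon$-estimator for $n\times n$ density matrices of rank at most $k$ makes at least $\lfloor k^{2\gamma}/\ln^{25}k\rfloor$ queries. An entry algorithm also makes $\Omega(n)$ queries.*

*(b) Consider the $n\times n$ density matrices with $p_1/p_n\le\kappa$. If $\kappa\le n^{1-\gamma}$, there is an $\epsilon$-estimator that makes no query. If $\kappa\ge n^{1-\gamma}\ln^{13}n$, every $\epsilon$-estimator makes at least $\lfloor n^{2\gamma}/\ln^{25}n\rfloor$ queries.*

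When $n$ is a power of two, the real non-diagonal Pauli matrices form an orthogonal basis of $\mathcal E$. Theorem 3 therefore also covers adaptively chosen exact Pauli expectation values.

### 2.2 Proof of Theorem 3

It suffices to treat a deterministic algorithm that reads exactly $m$ distinct coordinates on every input. Let $\phi:\mathcal E\to\{0,1\}$ be its output, and identify $\mathcal E$ with $\mathbb R^D$ through its basis.

We first bound the advantage that adaptivity gives. Let $h_d$ be the orthonormal Hermite polynomials, and let $h_\alpha(g)=\prod_eh_{\alpha_e}(g_e)$. A *chaos of degree $j$* is a polynomial $f=\sum_{|\alpha|=j}c_\alpha h_\alpha$. For $Q\subseteq[D]$, let $f_Q$ keep the terms with $\alpha$ supported in $Q$, and let $V(f_Q)$ be the sum of their squared coefficients.

Run the algorithm on a standard Gaussian vector $g$. Let $e_t$ be its $t$-th query and $Q_t=\{e_1,\dots,e_t\}$. With the convention $0/0=0$, put
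$$f^*=\max_{0\le t\le m}\frac{|f_{Q_t}(g)|}{\sqrt{V(f_{Q_t})}}.$$

**Lemma 5.** *There is an absolute constant $C_1$ such that every chaos $f$ of degree $j$ satisfies $\mathbb Ef^*\le(C_1L^{3/2})^j$.*

*Proof.* Take $q=2L$. The maximum of at most $D^2$ nonnegative random variables has $q$-norm at most $D^{2/q}=O(1)$ times the largest of their $q$-norms. Let $A_j$ be the supremum of $\|f^*\|_q$ over chaoses of degree $j$. Then $A_0=1$.

Let $f$ have degree $j\ge1$. For $1\le d\le j$, let $f^{e,d}$ be the coefficient of $h_d(g_e)$ in $f$. It is a chaos of degree $j-d$ in the other coordinates. Thus $W_d=\max_e(f^{e,d})^*$ satisfies $\|W_d\|_q=O(A_{j-d})$. Writing $v_t=V(f_{Q_t})$, we have $v_0=0$ and
$$f_{Q_t}-f_{Q_{t-1}}=\sum_{d=1}^jh_d(g_{e_t})\,f^{e_t,d}_{Q_{t-1}},\qquad v_t-v_{t-1}=\sum_{d=1}^jV\big(f^{e_t,d}_{Q_{t-1}}\big).$$
Both $e_t$ and $v_t$ are determined by the first $t-1$ answers, and $g_{e_t}$ is a standard Gaussian independent of those answers.

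For $1\le a\le b\le m$, define
$$M^d_{a,b}=\sum_{t=a}^bc_t\,h_d(g_{e_t}),\qquad c_t=\begin{cases}v_a^{-1/2}f^{e_t,d}_{Q_{t-1}}(g)&\text{if }0<v_t\le4v_a,\\0&\text{otherwise.}\end{cases}$$
This is a sum of martingale differences, and
$$\sum_tc_t^2\le W_d^2\sum_{t\ge a:\ 0<v_t\le4v_a}\frac{v_t-v_{t-1}}{v_a}\le4W_d^2 .$$
Apply Lemma 1(b), using $\|h_d\|_q\le q^{d/2}$ and $\sum|c_t|^q\le(\sum c_t^2)^{q/2}$. This gives $\|M^d_{a,b}\|_q=O(q^{1+d/2}A_{j-d})$. Hence $Y=\sum_d\max_{a,b}|M^d_{a,b}|$ satisfies
$$\|Y\|_q\le O(1)\sum_{d=1}^jq^{3d/2}A_{j-d}.$$

Now fix an outcome and a time $t$ with $v_t>0$. Let $a_1$ be the first time at which $v$ is positive, and let $a_{i+1}$ be the first time at which $v>4v_{a_i}$, or $\infty$ if there is none. The increments before $a_1$ vanish, so
$$f_{Q_t}(g)=\sum_{i:\,a_i\le t}\sqrt{v_{a_i}}\sum_dM^d_{a_i,\min\{t,\,a_{i+1}-1\}}.$$
The numbers $\sqrt{v_{a_i}}$ at least double at each step, so their sum is at most $2\sqrt{v_t}$. Therefore $f^*\le2Y$, and $A_j\le C\sum_dq^{3d/2}A_{j-d}$ for an absolute constant $C$. Induction gives $A_j\le((1+C)q^{3/2})^j$. ∎

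Next we show that the acceptance probability is nearly a polynomial in the size of one spike.

**Lemma 6.** *Let $\sigma>0$, and let $\mathbf B$ be a random element of $\mathcal E$, with $\mathbf B,\mathbf G,\mathbf Z$ independent. Put $a(x)=\mathbb E\,\phi(\mathbf B+\sigma\mathbf G+x\mathbf Z)$. If $C_0$ is large enough, there is a polynomial $P$ of degree at most $J$ with $P(0)=a''(0)/2$ and*
$$|a(x)-a(0)-x^2P(x)|\le n^{-10}\qquad\text{for }|x|\le\sigma/\Lambda .$$

*Proof.* For fixed $\mathbf B$, the map $\mathbf X\mapsto\phi(\mathbf B+\sigma\mathbf X)$ is again computed by an $m$-query coordinate algorithm. We may thus assume $\mathbf B=0$ and $\sigma=1$, and average the resulting polynomials over $\mathbf B$ afterwards.

Let $z$ be the coordinate vector of $\mathbf Z$. The products $\xi_i\xi_j$ for $i<j$ are orthonormal and have mean zero. So $\mathbb Ez=0$, $\mathbb Ezz^T=\mathbf I$, and $\|z\|^2=D$. Each $z_e$ is quadratic in $\xi$. By Lemma 1(a) with $q=14L$, Markov's inequality and a union bound, the event $\Omega=\{\max_e|z_e|\le40L\}$ fails with probability at most $n^{-12}$.

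The density of $g+xz$ relative to that of $g$ is $\sum_\alpha x^{|\alpha|}z^\alpha h_\alpha(g)/\sqrt{\alpha!}$. In this series the coefficient of $x^j$ has $L^2$ norm $D^{j/2}/\sqrt{j!}$. Hence
$$a(x)=\sum_ja_jx^j\qquad\text{and}\qquad\tilde a(x):=\mathbb E[1_\Omega\,\phi(g+xz)]=\sum_j\tilde a_jx^j$$
are entire, $a_1=0$, and
$$|a(x)-\tilde a(x)|\le n^{-12}\ \ (x\in\mathbb R),\qquad|a_j-\tilde a_j|\le n^{-12}D^{j/2}.\tag{2}$$

Fix $j\ge1$. We have $\tilde a_j=\mathbb E[\phi f]$ for the chaos $f=\sum_{|\alpha|=j}\mathbb E[1_\Omega z^\alpha]h_\alpha/\sqrt{\alpha!}$. Given the answers, the unread coordinates are independent standard Gaussians. Thus $\tilde a_j=\mathbb E[\phi f_{Q_m}]$.

Let $(z',\Omega')$ be an independent copy of $(z,\Omega)$. For each fixed set $Q$ of size $m$, the multinomial theorem gives
$$V(f_Q)=\frac1{j!}\,\mathbb E\Big[1_\Omega1_{\Omega'}\Big(\sum_{e\in Q}z_ez'_e\Big)^j\Big]\le\frac{(40jL\sqrt m)^j}{j!}\le(120L\sqrt m)^j.$$
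For the first inequality, take absolute values, drop $1_{\Omega'}$, and fix $z$ in $\Omega$. The inner sum is then quadratic in the signs defining $z'$ and has $L^2$ norm at most $40L\sqrt m$. Lemma 1(a) applies for $j\ge2$, and Cauchy–Schwarz for $j=1$.

Lemma 5 now yields $|\tilde a_j|\le(C_1L^{3/2})^j(120L\sqrt m)^{j/2}\le(\Lambda/2)^j$. Take $P(x)=a_2+\sum_{j=3}^{J+2}\tilde a_jx^{j-2}$. By (2), the error for $|x|\le1/\Lambda\le1$ is at most
$$n^{-12}(2+\sqrt D+D)+2^{-J}\le n^{-10}.\qquad∎$$

The next lemma exchanges noise, or small spikes, for larger spikes. Write $F(\omega)=\mathbb E\,\phi(\mathbf X(\omega))$.

**Lemma 7.** *Let $0\le i\le T$. Suppose that the finitely supported nonnegative measures $\omega,\omega'$ each give mass at least $\sigma_i^2$ to $0$, and that $\omega'-\omega=w(\lambda_i-\delta_{y_i})$ with $0\le w\le3\sigma_i^2$. Then $|F(\omega')-F(\omega)|\le30rn^{-10}$.*

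*Proof.* For $0\le t\le1$, let $\omega^t=(1-t)\omega+t\omega'$ and $a(x)=\mathbb E\,\phi(\mathbf X(\omega^t)+x\mathbf Z)$. The Gaussian part is nondegenerate, so $F$ is a smooth function of the masses of the atoms. Its partial derivative at $\omega^t$ with respect to the mass at $x$ is
$$b(x)=\frac{a(x)-a(0)}{x^2}\quad(x>0),\qquad b(0)=\frac{a''(0)}2 .$$
The first formula follows from $\frac d{du}\mathbb E\psi(N)=\mathbb E[\psi(N+1)-\psi(N)]$ for $N\sim\mathrm{Poisson}(u)$. The second is the heat equation: since $\mathbb Ezz^T=\mathbf I$, the number $a''(0)$ is the Laplacian at zero of $\mathbf Y\mapsto\mathbb E\,\phi(\mathbf X(\omega^t)+\mathbf Y)$.

Write $\mathbf X(\omega^t)=\mathbf B+\sigma_i\mathbf G$ with independent summands, and let $P$ be the polynomial of Lemma 6. By Lemma 2,
$$\frac d{dt}F(\omega^t)=w\int(b-P)\,d(\lambda_i-\delta_{y_i}).$$
The integrand vanishes at $0$. Every other atom lies in $[\sigma_i/\sqrt r,\rho_i]$, where $|b-P|\le n^{-10}r/\sigma_i^2$. The signed measure has total variation at most $10$. Integrating over $t$ finishes the proof. ∎

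*Indistinguishability.* Since $\sigma_{j-1}^2-\sigma_j^2=3\sigma_j^2$, we have $\nu_j-\nu_{j-1}=3\sigma_j^2(\lambda_j-\delta_0)$. Starting from $\omega_0$ in (1), apply Lemma 7 a total of $T$ times to replace $\nu_T$ by $\nu_0$. The mass at $0$ is now $\sigma_0^2$, so one more application replaces $\delta_y+\lambda_0^-$ by $\lambda_0^+$. Another $T$ applications restore $\nu_T$. Thus
$$|F(\omega_0)-F(\omega_1)|\le30(2T+1)rn^{-10}=o(1).\tag{3}$$
The intermediate matrices need not be positive semidefinite, because $\phi$ is defined on all of $\mathcal E$.

*The spectra.* Call the spikes generated by $\sigma_0^2\delta_y$ *main*, and all others *auxiliary*. Main spikes occur only under $\omega_0$, and their number $N$ is Poisson with mean $r$.

At level $i$, the auxiliary spikes come from mass at most $27\sigma_i^2$ on $[\rho_i/J^2,\rho_i]$. Their expected total size over all levels is at most $\sum_i27\sigma_i^2J^2/\rho_i\le54/L^2$. Their expected number is at most $27(T+1)J^4\Lambda^2=o(r)$. Also $\sigma_T\le n^{-2}$ and $\mathbb E\|\mathbf G\|_F^2\le n^2$. By the inequalities of Markov and Chebyshev, the following hold with probability $1-o(1)$:

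- There are at most $r$ auxiliary spikes, of total size at most $1/L$.
- $\sigma_T\|\mathbf G\|\le1/L$.
- Under $\omega_0$, $|yN-yr|\le1/L$, and hence $N\le2r$.

A random $n\times\lceil3r\rceil$ sign matrix has norm $O(\sqrt n+\sqrt r)$ with probability $1-o(1)$ [19, Theorem 4.4.5]. So we may also require $\|\sum\xi\xi^T\|=O(n+r)$, where the sum is over all spikes.

Let $\mathcal D_0,\mathcal D_1$ be the laws of $\mathbf R$ conditioned on these events. Item 3 follows from (3). If $\tau$ is the total size of all spikes, then
$$n\mathbf R=(1-\tau)\mathbf I+\sigma_T\mathbf G+\sum_{\text{spikes}}x\,\xi\xi^T .$$
Under both laws $\tau\le1-2/L$, so the first two terms sum to at least $\mathbf I/L$. Thus $\mathbf R$ is a density matrix with $np_n\ge1/L$. All spikes have size at most $\rho_0=O(L^4/r)$, which gives
$$p_1/p_n=O\big(L^5(1+n/r)\big)\le L^6+n/\sqrt m .$$

Under $\mathcal D_1$ we have $\mathbf R\succeq(1-2/L)\mathbf I/n$, and concavity gives $\mathcal H(\mathbf R)\ge\ln n-2$. Under $\mathcal D_0$, the matrix $\mathbf R$ is a mixture of two density matrices. The one formed by the main spikes has rank at most $2r$ and weight at least $1-5/L$. Therefore $\mathcal H(\mathbf R)\le\ln(2r)+5+\ln2$, which is item 1. ∎

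### 2.3 Proof of Theorem 4

(a) Let $m=\lfloor k^{2\gamma}/\ln^{25}k\rfloor$. We may assume $m\ge1$. Apply Theorem 3 in dimension $k$ and pad the matrices with zeros. For large $k$, the entropy under $\mathcal D_0$ is at most
$$\gamma\ln k-\tfrac12\ln\ln k+O(1)<\gamma(\ln k-2).$$
A correct estimate is thus below $(1-\epsilon)(\ln k-2)$ under $\mathcal D_0$, and at least this number under $\mathcal D_1$. An $\epsilon$-estimator with $m$ queries would distinguish the two with advantage $1/3$, a contradiction.

For the $\Omega(n)$ bound, compare $e_ie_i^T$ with $(e_ie_i^T+e_je_j^T)/2$ for uniformly random $i\ne j$. Their entropies are $0$ and $\ln2$. In either case an algorithm that reads $t$ entries sees only zeros with probability at least $1-2t/n$.

(b) If $\kappa\le n^{1-\gamma}$, then $p_1\le\kappa/n\le n^{-\gamma}$, so $\gamma\ln n\le\mathcal H(\mathbf R)\le\ln n$. The fixed answer $(1-\epsilon)\ln n$ is then correct. For the second claim, repeat (a) with $k=n$. When $m\ge1$ we have $m\ge n^{2\gamma}/(2\ln^{25}n)$, so the instances satisfy $p_1/p_n\le n^{1-\gamma}\ln^{13}n$. ∎

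## 3 An upper bound via two-sided random projections

### 3.1 Algorithm and Main Theorem

Let $3\le k\le n$. In this section and the next, set
$$\zeta=\frac{\epsilon}{2\ln k},\quad\beta=\gamma+2\zeta,\quad\theta=c\zeta^3,\quad s=\lceil k^\beta/\theta^3\rceil,\quad\Delta=\theta\ln\frac k\theta,$$
where $c>0$ is a small absolute constant. Then $\beta\le1$ and $k^\beta\le3k^\gamma$. By choosing $c$ we can make $\Delta/\zeta$ smaller than any given constant.

Both algorithms compute a number $Y$ with
$$(\beta-O(\Delta))\,\mathcal H(\mathbf R)\le Y\le(1+O(\Delta))\,\mathcal H(\mathbf R).\tag{4}$$
For small $c$, both error terms are at most $\zeta$. Since $(\gamma+\zeta)/(1+\zeta)\ge\gamma$, the number $(1+\epsilon)Y/(1+\zeta)$ then has relative error at most $\epsilon$.

**Algorithm 1.**

1. Draw a standard Gaussian matrix $\mathbf\Pi\in\mathbb R^{n\times s}$ and measure $\mathbf\Pi^T\mathbf R\mathbf\Pi/s$.
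2. Compute its eigenvalues $q_1\ge q_2\ge\cdots$. Set $\hat q_1=\max\{0,1-\sum_{i\ge2}q_i\}$.
3. Set $Y=\eta(\hat q_1)+\sum_{i\ge2}\eta(q_i)$ and return $(1+\epsilon)Y/(1+\zeta)$.

**Theorem 8.** *On every density matrix of rank at most $k$, Algorithm 1 has relative error at most $\epsilon$ with probability at least $0.9$. It is a linear sketch with $k^{2\gamma}\,\mathrm{poly}(\epsilon^{-1}\ln k)$ measurements.*

### 3.2 Proof of Theorem 8

Let $\mu=1-p_1$. Since $\mathcal H(\mathbf R)\ge-\ln p_1$, and $p_i\le\mu$ for $i\ge2$,
$$\mathcal H(\mathbf R)\ge\max\{\mu,\eta(\mu)\}.\tag{5}$$
The first lemma is a form of Fannes' continuity bound.

**Lemma 9.** *If $x,x'\in[0,2]^k$ are at $\ell_1$ distance $O(\theta\mu)$, then $|\sum_i\eta(x_i)-\sum_i\eta(x_i')|=O(\Delta)\mathcal H(\mathbf R)$.*

*Proof.* For two points of $[0,2]$ at distance $d\le1$, the values of $\eta$ differ by at most $\eta(d)+2d$. This bound is concave and increasing in $d$. So $\ell_1$ distance at most $t\le1$ changes the sum by at most $t\ln(k/t)+2t$. Substitute $t=O(\theta\mu)$ and use (5). ∎

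**Lemma 10.** *Let $\mathbf S$ be a density matrix of rank at most $k$. Let $u$ be a random vector with $\mathbb Euu^T=\mathbf S$ that is either a centered Gaussian or always of unit length. For independent copies $u_i$, put $\mathbf C=\frac1s\sum_{i=1}^su_iu_i^T$. With probability at least $0.99$,*
$$\beta\,\mathcal H(\mathbf S)-O(\Delta)\le\mathcal H(\mathbf C)\le\mathcal H(\mathbf S)+O(\Delta).$$

*Proof.* Logarithms of singular matrices below are justified by adding a multiple of $\mathbf I$ and letting it tend to zero.

Concavity gives $\mathbb E\mathcal H(\mathbf C)\le\mathcal H(\mathbf S)$. The logarithm is operator concave and operator monotone, so $\mathbb E[\ln\mathbf C\mid u_1]\preceq\ln(\mathbf S+\|u_1\|^2\mathbf I/s)$. Let $(\pi_i,\psi_i)$ be the eigenpairs of $\mathbf S$ with $\pi_i>0$. Then
$$\mathbb E\mathcal H(\mathbf C)=-\mathbb E\,u_1^T(\ln\mathbf C)u_1\ge-\sum_i\mathbb E\Big[(\psi_i^Tu)^2\ln\Big(\pi_i+\frac{\|u\|^2}s\Big)\Big]\ge-\sum_i\pi_i\ln\Big(\pi_i+\frac3s\Big).$$
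The last step is Jensen's inequality together with $\mathbb E[(\psi_i^Tu)^2\|u\|^2]\le3\pi_i$.

If $\pi_i\ge\theta/k$, then $\pi_i+3/s\le(1+3\theta^2)\pi_i^\beta$. The other eigenvalues contribute nonnegative terms to the last sum, and at most $\Delta$ to $\mathcal H(\mathbf S)$. Hence $\mathbb E\mathcal H(\mathbf C)\ge\beta\mathcal H(\mathbf S)-O(\Delta)$.

For the variance, let $\mathbf A\succeq0$ and $t=\|v\|^2$. The derivative of $\mathcal H(\mathbf A+\tau vv^T)$ in $\tau$ is $-v^T\ln(\mathbf A+\tau vv^T)v-t$. Integrating over $[0,1]$ and using $\tau vv^T\preceq\mathbf A+\tau vv^T\preceq(\operatorname{tr}\mathbf A+t)\mathbf I$ gives
$$|\mathcal H(\mathbf A+vv^T)-\mathcal H(\mathbf A)|\le t\,(|\ln t|+\operatorname{tr}\mathbf A+t).$$
The fourth moments of $\|u\|^2$ and $\operatorname{tr}\mathbf C$ are $O(1)$. Deleting one sample therefore changes $\mathcal H(\mathbf C)$ by $O(\ln s/s)$ in $L^2$. The Efron–Stein inequality bounds the variance by $O(\ln^2s/s)=O(\theta^2)$, and Chebyshev's inequality finishes the proof. ∎

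We now prove (4) for Algorithm 1. If $\mu=0$ then $Y=0$, so assume $\mu>0$. Let $\mathbf\Sigma=\operatorname{diag}(p_1,\dots,p_k)$. The nonzero $q_i$ are the nonzero eigenvalues of an empirical covariance matrix
$$\mathbf C=\begin{pmatrix}c_{11}&v^T\\v&\mathbf C'\end{pmatrix}$$
of $s$ samples from $N(0,\mathbf\Sigma)$. Direct computation gives $\mathbb E\|\mathbf C-\mathbf\Sigma\|_F^2\le2/s$, $\mathbb E\|v\|^2\le\mu/s$, and $\mathbb E(\operatorname{tr}\mathbf C'-\mu)^2\le2\mu^2/s$. So with probability at least $0.9$,
$$\|\mathbf C-\mathbf\Sigma\|_F\le\theta,\qquad\|v\|^2\le\theta\mu,\qquad|\operatorname{tr}\mathbf C'-\mu|\le\theta\mu,$$
and Lemma 10 holds for $\mathbf C'/\mu$ and $\mathbf S=\operatorname{diag}(p_2,\dots,p_k)/\mu$.

On this event $q_1-c_{11}=O(\theta\mu)$. For $\mu\ge1/4$ this follows from $q_1-c_{11}\le2\theta$. For $\mu<1/4$ it follows from $q_1-c_{11}=v^T(q_1\mathbf I-\mathbf C')^{-1}v\le3\|v\|^2$.

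By interlacing, $q_{i+1}$ is at most the $i$-th eigenvalue of $\mathbf C'$, and these differences sum to $q_1-c_{11}$. Hence $(\hat q_1,q_2,\dots,q_k)$ is within $O(\theta\mu)$ in $\ell_1$ of the vector formed by $1-\mu$ and the eigenvalues of $\mathbf C'$. Lemma 9 and (5) give
$$Y=\eta(1-\mu)+\eta(\mu)+\mu\,\mathcal H(\mathbf C'/\mu)\pm O(\Delta)\mathcal H(\mathbf R).$$
Since $\mathcal H(\mathbf R)=\eta(1-\mu)+\eta(\mu)+\mu\mathcal H(\mathbf S)$, Lemma 10 and (5) yield (4). The sketch has at most $s^2$ measurements. ∎

## 4 An upper bound via principal submatrices

### 4.1 Algorithm and Main Theorem

The entry algorithm first removes an approximation of the dominant state. This is what gives relative error when $\mathbf R$ is nearly pure.

**Algorithm 2.**

1. Draw an index $i$ with probability $R_{ii}$. Compute $d_j=R_{jj}-R_{ij}^2/R_{ii}$ for all $j$. If they all vanish, return $0$.
2. Draw $\lceil1/\theta\rceil$ indices independently, with probabilities proportional to $d_j$. Let $S$ consist of these indices and $i$.
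3. Find $x$ supported on $S$ that maximizes $\|\mathbf Rx\|$ subject to $x^T\mathbf Rx=1$. Put $v=\mathbf Rx$ and $\delta=1-\|v\|^2$. Define $\mathbf R'=(\mathbf R-vv^T)/\delta$ without forming it.
4. Draw $j_1,\dots,j_s$ independently with probabilities $R'_{jj}$. Form the matrix $A_{ab}=R'_{j_aj_b}/(R'_{j_aj_a}R'_{j_bj_b})^{1/2}$.
5. Compute an estimate $Y'$ of $\mathcal H(\mathbf A/s)$ by Lemma 13 in the Appendix.
6. Set $Y=\eta(1-\delta)+\eta(\delta)+\delta Y'$ and return $(1+\epsilon)Y/(1+\zeta)$.

**Theorem 11.** *On every $n\times n$ density matrix of rank at most $k$, Algorithm 2 has relative error at most $\epsilon$ with probability at least $0.9$. Its running time, and hence the number of entries it reads, is $(n+k^{2\gamma})\,\mathrm{poly}(\epsilon^{-1}\ln k)$.*

### 4.2 Proof of Theorem 11

We use the rank-one case of the adaptive sampling theorem of Deshpande, Rademacher, Vempala and Wang.

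**Lemma 12** ([7, Theorem 2.1]). *Let $\mathbf E\ne0$ be the residual after projecting the rows of a matrix $\mathbf W$ onto a subspace $U$. Draw $t$ rows of $\mathbf W$ independently, with probabilities proportional to the squared row norms of $\mathbf E$. The best rank-one approximation to $\mathbf W$ with rows in the span of $U$ and the drawn rows has expected squared Frobenius error at most $\|\mathbf W\|_F^2-\|\mathbf W\|^2+\|\mathbf E\|_F^2/t$.*

Step 1 returns $0$ exactly when $\mathbf R$ is pure, so assume $\mu>0$. Write $\mathbf R=\mathbf W\mathbf W^T$ with $\mathbf W^T\mathbf W=\mathbf\Sigma$. The $d_j$ are the squared residual row norms after projection onto row $i$, and
$$\mathbb E\sum_jd_j=1-\operatorname{tr}\mathbf R^2\le2\mu .$$
Step 3 finds the best unit vector $w=\mathbf W^Tx$ in the span of the rows indexed by $S$. The squared error of the corresponding rank-one approximation is $\delta$. Thus $\delta\ge\mu$, and Lemma 12 gives $\mathbb E(\delta-\mu)\le2\theta\mu$. With probability at least $0.99$, we have $\delta-\mu=O(\theta\mu)$.

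The matrix $\delta\mathbf R'=\mathbf W(\mathbf I-ww^T)\mathbf W^T$ has the same nonzero eigenvalues as the compression of $\mathbf\Sigma$ to $w^\perp$. By interlacing, its $i$-th eigenvalue is at least $p_{i+1}$, and the excesses sum to $\delta-\mu$. Lemma 9 gives
$$\eta(1-\delta)+\eta(\delta)+\delta\,\mathcal H(\mathbf R')=(1\pm O(\Delta))\,\mathcal H(\mathbf R).\tag{6}$$

Draw a row of $\mathbf W(\mathbf I-ww^T)$ with probability $R'_{jj}$ and normalize it. The result is a unit vector whose second-moment matrix has the nonzero eigenvalues of $\mathbf R'$. The matrix $\mathbf A$ is the Gram matrix of $s$ independent copies. By Lemmas 10 and 13, with probability at least $0.98$,
$$\beta\,\mathcal H(\mathbf R')-O(\Delta)\le Y'\le\mathcal H(\mathbf R')+O(\Delta).$$
Combining this with (6) and $\delta\le2\mu\le2\mathcal H(\mathbf R)$ proves (4).

Steps 1–3 use the diagonal, $|S|$ columns, and an eigenproblem of order at most $|S|$. They cost $O(n/\theta^2+1/\theta^3)$. Each entry of $\mathbf R'$ then costs $O(1)$, so the remaining steps cost $O(n)+s^2\,\mathrm{poly}(\theta^{-1}\ln s)$. ∎

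### 4.3 A comparison with the results of [1]

For fixed $\epsilon$, Theorem 11 replaces the running time $\mathrm{nnz}(\mathbf R)+nk^4$ of the random projection method by $n+k^{2\gamma}$, up to logarithmic factors. It also removes the additive term from the error bound. Theorem 4(a) shows that only the logarithmic factors can be improved further in the entry model. The instances behind the $k^{2\gamma}$ bound are full $k\times k$ blocks, so that bound also applies when the positions of the nonzero entries are supplied.

The two polynomial methods of [1] rely on good conditioning. By Theorem 4(b), a bound on $p_1/p_n$ either makes relative error $\epsilon$ trivial or, outside a polylogarithmic window, leaves the $n^{2\gamma}$ lower bound intact. These methods can still be faster than Algorithm 2 on sparse inputs.

## 5 Conclusions and open problems

Up to factors polynomial in $\epsilon^{-1}\ln k$, relative error $\epsilon$ for rank at most $k$ costs $n+k^{2\gamma}$ entries or $k^{2\gamma}$ non-adaptive linear measurements. The lower bounds use real matrices, so they also hold for Hermitian inputs.

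Our bounds do not match when $\epsilon$ is polynomially small in $k$, and we have not optimized the logarithmic factors. Theorem 3 also requires the measurement basis to be fixed in advance. It would be interesting to know how the exponent changes when the basis may be changed a bounded number of times.

## References

1. E.-M. Kontopoulou, G.-P. Dexter, W. Szpankowski, A. Grama, P. Drineas. Randomized linear algebra approaches to estimate the von Neumann entropy of density matrices. arXiv:1801.01072.
2. F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2023.
3. M.-F. Balcan, Y. Li, D. P. Woodruff, H. Zhang. Testing matrix rank, optimally. *SODA*, 2019.
4. T. Batu, S. Dasgupta, R. Kumar, R. Rubinfeld. The complexity of approximating the entropy. *SIAM J. Comput.*, 2005.
5. R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. *Algorithmica*, 2024.
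6. M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.
7. A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
8. M. Fanizza, R. O'Donnell, C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
9. T. Gur, M.-H. Hsieh, S. Subramanian. Sublinear quantum algorithms for estimating von Neumann entropy. arXiv:2111.11139.
10. N. Harvey, J. Nelson, K. Onak. Sketching and streaming entropy via approximation theory. *FOCS*, 2008.
11. P. Hitczenko. Best constants in martingale version of Rosenthal's inequality. *Ann. Probab.*, 1990.
12. C. Kayal, F. Magniez, S. Sen, D. Szabó. Quantum query lower bounds from classical moment matching. arXiv:2611.05117.
13. D. Leventhal, A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 2010.
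14. C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. *ITCS*, 2018.
15. R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9 and 11. Cambridge University Press, 2014.
16. A. Ospanov, F. Farnia. Do Vendi scores converge with finite samples? *UAI*, 2025.
17. A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.
18. P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
21. L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.

## Appendix: Coordinate descent

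**Lemma 13.** *Let $\mathbf A\succeq0$ be $s\times s$ with unit diagonal, where $s\ge2$, and let $0<\theta\le1/2$. One can estimate $\mathcal H(\mathbf A/s)$ to additive error $O(\theta)$, with probability at least $0.99$, in time $s^2\,\mathrm{poly}(\theta^{-1}\ln s)$.*

*Proof.* For an index $i$ and a number $\lambda>0$, let
$$f(x)=(e_i-x)^T\mathbf A(e_i-x)+\lambda\|x\|^2 .$$
Then $f(0)=1$, and the minimum is $f_{\min}=\lambda\,[\mathbf A(\mathbf A+\lambda\mathbf I)^{-1}]_{ii}\in[0,1]$. Choose $i$ uniformly, and choose $\ln\lambda$ uniformly in $[\ln\theta,\ln(s/\theta)]$. This interval has length $K=\ln(s/\theta^2)$. If $q_j$ are the eigenvalues of $\mathbf A/s$, integration gives
$$K\,\mathbb Ef_{\min}=\sum_jq_j\ln\frac{q_j+1/\theta}{q_j+\theta/s}=\mathcal H(\mathbf A/s)+\ln\frac1\theta\pm\theta .$$

Following [13], start at $x=0$ and repeatedly minimize $f$ along a uniformly random coordinate. A step costs $O(s)$ and decreases $f$ by $\|\nabla f\|^2/(4s(1+\lambda))$ in expectation. Since $\|\nabla f\|^2\ge4\lambda(f-f_{\min})$, each step multiplies the expected excess by at most $1-\theta/(2s)$.

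After $O((s/\theta)\ln(K/\theta))$ steps, the value of $f$ lies in $[0,1]$ and has expected excess at most $\theta/K$. Average $O(K^2/\theta^2)$ independent runs, multiply by $K$, and subtract $\ln(1/\theta)$. Chebyshev's inequality gives the claim. ∎
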